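# How long may a non-convex bundle method recycle its cutting planes?

Claude

*Autonomous unpublished manuscript*

**Abstract** The non-convex bundle method of Gabarrou, Alazard and Noll carries cutting planes over to the next serious step, lowering them by a multiple of the squared step length. We determine how much of its convergence theorem survives if the planes used at step $j$ are at most $N_j$ steps old, with $N_j$ nondecreasing. For bounded runs on lower $C^1$ programs, all accumulation points are guaranteed to be critical if and only if $N_j$ is bounded. At least one is guaranteed to be critical if and only if $\sum N_j^{-2}=\infty$. When this series converges, we construct a lower $C^2$ function and a run which circles forever along an octagon without critical points. With no age limit and suitable parameters, the method converges to a non-critical gain in a first-order $H_\infty$ problem.

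**Keywords** Non-convex bundle method · Down-shifted tangents · Recycling of planes · Counterexample · $H_\infty$-control

## 1 Introduction

A convex bundle method may keep a cutting plane forever, because the plane is a minorant of the objective. Without convexity, a tangent carries only local information. The method of Gabarrou, Alazard and Noll [1] accounts for this by shifting each tangent down, by at least a multiple of its squared distance to the current iterate. Their main theorem states that every accumulation point of the serious iterates is critical when the data are lower $C^1$.

To avoid rebuilding the model after each serious step, [1, Sect. 3.7] proposes to recycle the old planes, shifting them again in proportion to the squared step length. A rule of the same kind is recommended in [2, Sect. 7]. The convergence proof in [1], however, treats every plane as if it came from the current inner loop. This matters because $N$ steps of length $1/N$ can carry a plane over a unit distance while adding a shift of only $O(1/N)$.

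We ask how far the theorem extends to recycled planes. Suppose that the planes used at step $j$ are at most $N_j$ serious steps old, where $N_j\le N_{j+1}\le N_j+1$. For bounded runs the answer is as follows.

| Guarantee | Holds if and only if |
|---|---|
| Every accumulation point is critical | $\sup_j N_j<\infty$ |
| Some accumulation point is critical | $\sum_j N_j^{-2}=\infty$ |
| The limit is critical, if it exists | $j-N_j\to\infty$ |

The main result is the second line. A memory of $\sqrt j$ steps preserves a critical accumulation point. A memory of $j^\alpha$ steps with $\frac12<\alpha<1$ does not, even if after a finite start-up the method keeps exactly the planes of the last $\lfloor j^\alpha\rfloor$ steps.

The danger of stale subgradients is classical. Kiwiel [3] controls it by accumulated distance measures and deletion rules, and Hare and Sagastizábal [4] update the distance of each bundle point to the current iterate. The rule of [1] keeps no such record. The down-shift technique is developed further in [2,5,6], and [7] is a recent convergence analysis of bundle methods for weakly convex functions. We know of no earlier counterexample or sharp condition for this recycling rule. Cycling along a polygon as a way to defeat a descent method goes back to Powell [8], see also [9]. Prescribing the iterates first and interpolating afterwards is also a known technique [9,10].

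Section 2 recalls the algorithm. Section 3 states the main theorem and proves sufficiency. Sections 4 and 5 contain the counterexamples.

## 2 Bundle method with recycling

### 2.1 Inner and outer loop

We consider

$$\min\{f(x):c(x)\le0,\ x\in\mathbb R^n\},\tag{1}$$

where $f,c$ are lower $C^1$ in the sense of [11,12]. The progress function is

$$F(y,x)=\max\{f(y)-f(x)-\mu c(x)_+,\ c(y)-c(x)_+\},$$

and $x$ is called *critical* if $0\in\partial_1F(x,x)$. The parameters are $0<\gamma<\tilde\gamma<1$, $\gamma<\Gamma<1$, $\mu>0$, $0<q<T<\infty$, and the down-shift constant $\kappa>0$.

At the serious iterate $x=x^j$, a *plane* $(e,g)$ is the function $-e+g^\top(\cdot-x)$. We call $e\ge0$ its *depth*. The working model $F_k$ is the maximum of finitely many planes, plus $\frac12(\cdot-x)^\top Q_j(\cdot-x)$ with $\|Q_j\|\le q$. It always contains an *exactness plane* $(0,g)$ with $g\in\partial_1F(x,x)$.

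Algorithm 1 of [1] stops if $x$ is critical. Otherwise it runs the following inner loop, in which $Q_j+\tau_kI\succ0$.

1. Let $y^k$ minimize $F_k+\frac{\tau_k}2\|\cdot-x\|^2$. Put $\delta_k=-F_k(y^k)$ and $\rho_k=-F(y^k,x)/\delta_k$.
2. If $\rho_k\ge\gamma$, set $x^{j+1}=y^k$. The next loop starts with $\tau_k$ if $\rho_k<\Gamma$, and with $\tau_k/2$ otherwise. This value is raised if positive definiteness requires it, and is capped at $T$.
3. If $\rho_k<\gamma$, take a tangent $t_k$ to $F(\cdot,x)-\frac12(\cdot-x)^\top Q_j(\cdot-x)$ at $y^k$. Add the cutting plane $t_k-s_k$, where $s_k=[t_k(x)]_++\kappa\|y^k-x\|^2$. Add also the aggregate plane, which is the convex combination of active planes given by the multipliers in step 1. Older planes may be removed.
4. Double $\tau_k$ if $\tilde\rho_k=-F_{k+1}(y^k)/\delta_k\ge\tilde\gamma$, and return to step 1.

### 2.2 Recycling and age

Write $d_j=x^{j+1}-x^j$ and $\Delta_j=-F(x^{j+1},x^j)$. Loop $j+1$ starts with an exactness plane and any selection of planes from loop $j$. A recycled plane $(e,g)$ becomes $(e^+,g)$, where

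$$e^+=[\,e-g^\top d_j-\theta\Delta_j\,]_++\kappa\|d_j\|^2.\tag{2}$$

Here $\theta\in[0,1]$ is fixed. The rule displayed in [1, Sect. 3.7] is $\theta=0$. For unconstrained problems, $\theta=1$ compares the old plane with the new function value.

Exactness and cutting planes are *born* in the loop which creates them. An aggregate plane inherits the earliest birth date of the planes it combines. An *age limit* is a sequence of positive integers with $N_j\le N_{j+1}\le N_j+1$. The second inequality reflects that ages grow by one per step.

A run *respects* the age limit if all planes used in loop $j$ were born in loop $j-N_j$ or later. A run is *bounded* if its serious and trial points form a bounded set. This property is also used in the proof in [1].

## 3 Convergence analysis

**Theorem 1** *Fix the parameters and an age limit $(N_j)$. Consider all programs (1), and all bounded runs which respect the age limit. Their inner loops are finite. For the runs which do not stop, the following hold.*

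*(a) Every run has only critical accumulation points if and only if $\sup_jN_j<\infty$.*

*(b) Every run has a critical accumulation point if and only if $\sum_jN_j^{-2}=\infty$.*

*(c) Every convergent run has a critical limit if and only if $j-N_j\to\infty$.*

In this section we prove finiteness of the inner loops and sufficiency. Fix a bounded run, and let $L$ bound the gradients of all its planes. As long as the iterates are infeasible, $\Delta_j\le c(x^j)-c(x^{j+1})$. Once feasible they stay so, and then $\Delta_j\le f(x^j)-f(x^{j+1})$. Hence

$$\sum_j\Delta_j<\infty.\tag{3}$$

Let $x^*$ be non-critical. Since $f$ and $c$ are Clarke regular, $\partial_1F(y,x)$ is the convex hull of the subdifferentials of the active branches. It is therefore outer semicontinuous in $(y,x)$. By separation there are a unit vector $u$ and $\eta,r>0$ such that $g^\top u\le-3\eta$ whenever

$$g\in\partial_1F(y,x)-Q(y-x),\qquad x,y\in B(x^*,2r),\quad\|Q\|\le q.$$

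A cutting plane drawn at distance greater than $r$ has depth at least $\kappa r^2$. So every exactness or cutting plane created at an iterate in $B(x^*,r)$ satisfies

$$g^\top u\le-3\eta+C_0e,\qquad C_0=\frac{L+3\eta}{\kappa r^2}.\tag{4}$$

**Lemma 1** *There are a neighborhood $U$ of $x^*$ and $\alpha>0$ with the following property. Suppose $x^j\in U$, $C\ge C_0$, and all planes recycled into loop $j$ satisfy*

$$g^\top u\le-\eta+Ce.\tag{5}$$

*Then loop $j$ is finite and $\Delta_j\ge\alpha/C$.*

*Proof* i) Take $U\subset B(x^*,r)$ and write $x=x^j$. By (4), and since (5) is preserved by convex combinations, all planes of the loop satisfy (5). Their values at $x+tu$ are thus at most $-\eta t$ for $0\le t\le1/C$. If $\psi_k$ is the optimal value in step 1, then

$$\delta_k\ge-\psi_k\ge\frac\eta2\min\Big\{\frac1C,\frac{\eta}{q+\tau_k}\Big\}.\tag{6}$$

ii) Suppose $\tau_k\ge\max\{2q,\eta C\}$. The exactness plane gives $\|y^k-x\|\le2L/(\tau_k-q)$, so (6) yields $\delta_k\ge\eta^2\|y^k-x\|/(12L)$.

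Lower $C^1$ functions are approximately convex [13]. That is, for every $\epsilon>0$ we have $f(x)\ge f(y)+g^\top(x-y)-\epsilon\|x-y\|$ for all $x,y$ near $x^*$ and $g\in\partial f(y)$, and likewise for $c$. For $x,y^k$ near $x^*$ this gives

$$s_k\le\epsilon\|y^k-x\|+(\kappa+q/2)\|y^k-x\|^2.$$

We can therefore choose $U$ and $\bar\tau\ge2q$, independently of $C$, such that $\tau_k\ge\max\{\bar\tau,\eta C\}$ implies $s_k\le(\tilde\gamma-\gamma)\delta_k$. At such a null step $\tilde\rho_k\le\rho_k+s_k/\delta_k<\tilde\gamma$, and $\tau_k$ is not doubled. In view of the cap $T$, we obtain $q+\tau_k=O(C)$. By (6), $\delta_k\ge\alpha/(\gamma C)$ for a suitable $\alpha>0$. This proves the estimate if the loop ends.

iii) If the loop is infinite, $\tau_k$ is eventually constant. From then on

$$F_{k+1}(y^k)-F_k(y^k)\ge(1-\tilde\gamma)\delta_k,$$

which is bounded away from $0$. On the other hand, the aggregate plane gives $\psi_{k+1}\ge\psi_k+\frac12\|y^{k+1}-y^k\|^2_{Q_j+\tau_kI}$. As $\psi_k\le0$, both $\psi_{k+1}-\psi_k$ and $y^{k+1}-y^k$ tend to $0$. The models are uniformly Lipschitz on bounded sets, so $F_{k+1}(y^k)-F_k(y^k)\to0$, a contradiction. □

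Planes recycled into loop $j$ have depth at least $\kappa\|d_{j-1}\|^2$. They satisfy (5) with $C=\max\{C_0,(L+\eta)/(\kappa\|d_{j-1}\|^2)\}$. Taking $x^*=x^j$ shows by induction that every inner loop is finite and ends with $d_j\ne0$. Since steps are bounded, we also obtain $\alpha'>0$ such that

$$\Delta_j\ge\alpha'\|d_{j-1}\|^2\qquad\text{whenever }x^j\in U,\ j\ge2.\tag{7}$$

**Lemma 2** *Suppose that, along a subsequence of indices $j$, there are $i(j)\le j$ with $i(j)\to\infty$ and $\max_{i(j)\le i\le j}\|x^i-x^*\|\to0$. Assume either that loop $j$ uses no plane born before $i(j)$, or that $\|d_{i(j)-1}\|$ is bounded away from $0$. Then $x^*$ is critical.*

*Proof* Suppose not. To a plane $(e,g)$ in loop $i$, where $i(j)\le i\le j$, assign the number

$$\Phi=e+g^\top(x^i-x^*)+\sum_{l=i(j)}^{i-1}\Delta_l.$$

By (2), recycling does not decrease $\Phi$.

Fix $C\ge C_0$ large. By (4), all exactness and cutting planes created in these loops satisfy $g^\top u\le-3\eta+Ce$. Under the second assumption, so do the planes recycled into loop $i(j)$. For large $j$ they all satisfy $g^\top u\le-2\eta+C\Phi$.

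This last inequality survives aggregation and recycling, so it holds for every plane of loop $j$. There $\Phi\le e+o(1)$ by (3). Thus (5) holds, and Lemma 1 gives $\Delta_j\ge\alpha/C$ infinitely often, contradicting (3). □

*Proof of sufficiency in Theorem 1* i) For (c), apply Lemma 2 with $i(j)=j-N_j$.

ii) For (a), let $N_j\le N$, and let $x^j\to x^*$ along a subsequence on which $d_{j-1},\dots,d_{j-N}$ converge. If all these limits vanish, take $i(j)=j-N$. Otherwise let $\nu$ be the smallest index with $\lim d_{j-\nu}\ne0$, and take $i(j)=j-\nu+1$. Lemma 2 applies in both cases.

iii) For (b) we may assume $N_j\to\infty$. Divergence of the series forces $j-N_j\to\infty$. Suppose that no accumulation point is critical. Finitely many neighborhoods $U$ cover the accumulation set, so (3) and (7) give $\sum\|d_j\|^2<\infty$.

By Lemma 2 there is $\epsilon>0$ such that $\sum_{i=j-N_j}^{j-1}\|d_i\|\ge\epsilon$ for all large $j$. By the Cauchy–Schwarz inequality,

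$$\sum_{i=j-N_j}^{j-1}\|d_i\|^2\ge\frac{\epsilon^2}{N_j}.$$

The interval $B_\nu=\{j:2^\nu\le N_j<2^{\nu+1}\}$ contains at least $|B_\nu|2^{-\nu-1}-1$ disjoint windows of this kind. For large $\nu$, each contributes at least $\epsilon^22^{-\nu-1}$. Hence $\sum_\nu|B_\nu|4^{-\nu}<\infty$, which contradicts $\sum N_j^{-2}=\infty$. □

## 4 Lower bounds

All our examples have $Q_j=0$ and $F(y,x)=f(y)-f(x)$. They fit into (1) with the constraint $c(x)=\|x\|^2-R$, where $R$ is so large that this branch is never active during the run.

### 4.1 Prescribing a run

After dividing $f$, $\tau$ and $T$ by $\kappa$, we may assume $\kappa=1$. Fix $\rho\in(\gamma,\Gamma)$ and put $\beta=\theta\rho<1$. Let $\tau=\lambda^{-3}\le T$, where $\lambda\ge24$ is large.

A *script* prescribes, at each step $j$, the gradient $g_j$ of the exactness plane and the earlier exactness planes to be kept. The tangent program with parameter $\tau$ then determines $x^{j+1}$ and the predicted decrease, now written $\delta_j$. We set $f_{j+1}=f_j-\rho\delta_j$.

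Every plane has value at most $-\delta_j$ at $x^{j+1}$, so the bracket in (2) is positive. All planes are therefore shifted by the same constant, and *the difference of two planes is an affine function independent of $j$*. A plane active at $x^{j+1}$ receives the depth

$$e^+=(1-\beta)\delta_j+\|d_j\|^2.\tag{8}$$

**Lemma 3** *Suppose the data $(x^j,f_j,g_j)$ of a script are bounded, each $x^j$ has positive distance from the set of the other iterates, and, outside a finite set of indices,*

$$|f_l-f_j-g_j^\top(x^l-x^j)|\le C\|x^l-x^j\|^2.\tag{9}$$

*Then the script is a run on a coercive lower $C^2$ function $f$. At an accumulation point $x^*$, the set $\partial f(x^*)$ is the convex hull of the limits of $g_j$ along subsequences with $x^j\to x^*$.*

*Proof* After enlarging $C$, (9) holds for all indices. It extends to the closure $K$ of the data. For large $R$ put

$$f(x)=\max\Big\{\|x\|^2-R,\ \max_{(x',\phi,g)\in K}\big[\phi+g^\top(x-x')-(C+1)\|x-x'\|^2\big]\Big\}.$$

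This function is coercive and lower $C^2$. At a base point $x'$ of $K$, exactly the triples based at $x'$ are active, and $\partial f(x')$ is the convex hull of their gradients [12, Thm. 10.31]. In particular, $f(x^j)=f_j$ and $\partial f(x^j)=\{g_j\}$. Every first trial step has quotient $\rho$, so it is accepted and $\tau$ does not change. □

The next lemma shows how a stale plane, which we call the *blocker*, steers the iterates.

**Lemma 4** *Let $(e,b)$ be the blocker, and let $D$ be a vector, called the nominal step. Put*

$$g=-b-2\tau D,\qquad p=b+\tau D,\qquad\xi=\frac{e/2-p^\top D}{\|p\|^2},$$

*and assume $p\ne0$ and $\tau|\xi|\le1$.*

*(a) The tangent program with planes $(0,g)$ and $(e,b)$ has both planes active, and its step $d$ satisfies*

$$d=D+\xi p,\qquad p^\top d=e/2,\qquad\delta=e/2+\tau D^\top d.\tag{10}$$

*Further planes do not change this if they are no higher than the blocker at $x+d$.*

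*(b) Consider consecutive steps of this kind with the same blocker, such that $\|D_{j-1}\|\le\|D_j\|\le\lambda\|D_{j-1}\|$ and $\|d_j-D_j\|\le\frac12\|D_j\|$. Their exactness planes are no higher than the blocker at the end of each later step of the sequence.*

*Proof* The two planes agree at $x+d$, because $(b-g)^\top d=2p^\top d=e$. Moreover,

$$-\tau d=\tfrac{1+\tau\xi}2\,g+\tfrac{1-\tau\xi}2\,b,$$

which is the optimality condition. Finally $\delta=-g^\top d=(p+\tau D)^\top d$. This proves (a).

The exactness plane of step $i$ minus the blocker vanishes at $x^{i+1}$ and has gradient $-2p_i$. For $j>i$ we have $e_j\ge\|d_{j-1}\|^2$, and therefore

$$p_i^\top d_j=e_j/2+\tau(D_i-D_j)^\top d_j\ge(\tfrac18-3\tau\lambda^2)\|D_{j-1}\|^2\ge0.$$

This proves (b). □

A *start-up* of two steps produces any plane $(e,b)$ with $\|b\|$ near $1$ and $e>0$ small. First use the gradient $-\tau\sqrt\sigma\,b$, which gives the step $\sqrt\sigma\,b$. Keep this plane and use the gradient $b$. Both planes are then active, and the step is $-tb$ with

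$$t=\sigma\,\frac{1+(1-\beta)\tau}{1+\tau\sqrt\sigma}.$$

The second plane receives the depth $((1-\beta)t+t^2)\|b\|^2$, which equals $e$ for some $\sigma=O(e)$. We then discard the first plane.

The start-up may be preceded by any number of steps with $g_j=-\tau d_j$ and no recycling, through distinct remote points. The main part of a script can thus begin at any large index.

### 4.2 Unbounded age

*Proof of necessity in Theorem 1(a)* Let $N_j\to\infty$. We work in $\mathbb R^3$.

i) The script alternates *tours* and *pauses*, indexed by $k\ge k_0$ with $k_0$ large. Put $h=4^{-k}$. Tour $k$ uses one blocker, whose gradient is $(0,-t,-1)$ with $0\le t\le\tau h$. Its nominal steps are, in this order,

$$4^k\times(h,0,0),\qquad2^k\times(0,h,0),\qquad4^k\times(-h,0,0),\qquad2^k\times(0,h,0).$$

The first blocker comes from a start-up and has $t=0$ and depth $h^2$. The last gradient of the tour is $(0,-t_0,1)$ with $\tau h\le t_0\le2\tau h$.

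The pause uses the gradients $(0,-t_i,(-1)^i)$ for $i=1,\dots,W$, with $W$ odd. At each of these steps the blocker is the previous exactness plane, so the nominal step is $(0,(t_{i-1}+t_i)/(2\tau),0)$. The ratios $t_i/t_{i-1}$ are first $3/4$ and then $4/3$. Since $(3/4)^2>1/2$, we can arrange $\tau h/8\le t_W\le\tau h/4$ with $W$ arbitrarily large. The last plane is the blocker of the next tour.

Pauses need only age $1$. We make them, and the part before the start-up, so long that $N_j$ exceeds the duration of the next tour. The age limit is then respected.

ii) Consecutive nominal steps have length ratios in $[3/4,3]$. The first two coordinates of $g_j$ and of the blocker are $O(\|D_j\|)$. The blocker depths satisfy $e_j\le32\|D_j\|^2$ by induction, since (8) and (10) give

$$e_{j+1}\le\tfrac12e_j+(1+\tau)\|D_j\|^2+O(\|D_j\|^4)\le18\|D_j\|^2\le32\|D_{j+1}\|^2.$$

Hence $\xi_j$ and $\delta_j$ are $O(\|D_j\|^2)$, and Lemma 4 applies throughout.

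iii) For $j<l$ put $\sigma=\sum_{j\le i<l}\|D_i\|^2$ and $Z=\sum_{j\le i<l}D_i$. We claim that $\sigma=O(\|Z\|^2)$.

Call a maximal sequence of steps in direction $(0,1,0)$ a *riser*. If the range contains a whole riser, let the first such riser begin in tour $k$. Then $\|Z\|\ge2^{-k}$ and $\sigma=O(4^{-k})$. Otherwise both coordinates of the nominal path are monotone on the range, and $\sum\|D_i\|\le\sqrt2\|Z\|$. This proves the claim.

Since also $\sigma=O(4^{-k_0})$, we have $\sigma=O(2^{-k_0}\|Z\|)$. From $x^l-x^j=Z+O(\sigma)$ we get $r:=\|x^l-x^j\|\ge\|Z\|/2$, and so $\sigma=O(r^2)$. Thus $f_l-f_j$ and the third coordinate of $x^l-x^j$ are $O(r^2)$, while the first two coordinates of $g_j$ and $g_l$ are $O(r)$. This proves (9).

The same estimates separate $x^j$ from all later iterates, in the first two coordinates, by a multiple of $\|D_j\|$. The start-up moves only the third coordinate. Hence Lemma 3 applies.

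iv) The accumulation points form a segment of length $1$. Gradients with third coordinate $-1$ occur only in pauses, which accumulate at one end of the segment. At all its other points $\partial f=\{(0,0,1)\}$. □

### 4.3 Beyond the square root

Necessity in Theorem 1(b) is contained in the following result.

**Theorem 2** *Let $(N_j)$ be an age limit with $\sum N_j^{-2}<\infty$. For every choice of the parameters there are a coercive lower $C^2$ function on $\mathbb R^9$ and a bounded run, with a suitably small initial $\tau$, such that:*

*(a) the run respects the age limit and, after finitely many steps, discards planes in order of birth;*

*(b) its accumulation points form a closed octagon which contains no critical point.*

*If $N_j=\lfloor\varphi(j)\rfloor$ with $\varphi$ concave and $\varphi(j)=o(j)$, the run can be chosen to recycle, for all large $j$, exactly the planes of the last $N_j$ loops.*

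The idea is to move along a polygon while the gradient, almost orthogonal to the motion, turns through a right angle at each corner. The plane born two corners earlier then has almost the opposite gradient and serves as blocker.

*Proof* Let $(m_k)_{k\ge1}$ be integers such that

$$|m_{k+1}/m_k-1|\le\tau,\qquad\sum_k1/m_k<\infty,\qquad\inf_km_k\text{ is large in terms of }\lambda.\tag{11}$$

They will be chosen in part vii). Put $h_k=1/m_k$, and $h_k=h_1$ for $k\le0$. Constants in $O(\cdot)$ are independent of $\lambda$, while those in $O_\lambda(\cdot)$ may depend on it. Terms $o(1)$ tend to $0$ as $\sup h_k\to0$ with $\lambda$ fixed.

i) *The polygon.* Let $n_k\in\mathbb R^2$ be the unit vector at angle $k\pi/2$, and let $z_k=n_k-n_{k+1}$. The $z_k$ are the corners of a square, with $z_k^\top z_{k+1}=0$ and $n_k^\top z=1$ on $[z_k,z_{k+1}]$.

Let $u_0,\dots,u_3$ be the standard basis of $\mathbb R^4$. Put $u_{k+4}=-u_k$, $a_0=0$ and $a_{k+1}=a_k+u_k$. The sequence $(z_k,a_k)$ has period $8$.

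On $\mathbb R^2\times\mathbb R^2$ define the rotation $R_\varepsilon(z,v)=(z\cos\varepsilon-v\sin\varepsilon,\ z\sin\varepsilon+v\cos\varepsilon)$. Put

$$\chi=\frac{5(1+2\tau)}{1+\beta},\qquad\varepsilon_k=\rho\chi\sum_{i\ge k}h_i.$$

In $\mathbb R^4\times\mathbb R^4\times\mathbb R$ define

$$V_k=(R_{\varepsilon_k}(z_k,0),a_k,0),\qquad\nu(\varepsilon,n)=(R_\varepsilon(0,n),0,0),\qquad\bar D_k=h_k(V_{k+1}-V_k).$$

Then

$$\|\bar D_k\|^2=5h_k^2,\qquad\nu(\varepsilon,n)^\top V_k=\sin(\varepsilon_k-\varepsilon)\,n^\top z_k.\tag{12}$$

ii) *The script.* Put $E_k=2\lambda^{12}h_k^2$ and

$$b_k=\nu(\varepsilon_{k+1},n_k)+(0,w_k,-h_k/\tau),$$

where $w_k\in\mathbb R^4$ is determined by

$$\begin{aligned}b_k^\top\bar D_{k+1}&=(\chi-10\tau)h_{k+1}^2+\tfrac{1-2\beta}{2(1+\beta)}\,h_{k+1}E_{k+1},\\ b_k^\top\bar D_{k+2}&=(\chi-10\tau)h_{k+2}^2,\\ w_k^\top u_{k+3}&=w_k^\top u_{k+4}=h_k/\tau.\end{aligned}\tag{13}$$

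By (12), the first two equations fix $w_k^\top u_{k+1}$ and $w_k^\top u_{k+2}$ at values $O(h_k)$. Consequently

$$S_k:=-\frac{b_k+b_{k-2}}{2\tau}=\lambda^6h_k\big(U_k+O(\tau)\big),\qquad U_k=\Big(0,-\tfrac12\sum_{i=1}^4u_{k+i},1\Big).\tag{14}$$

In particular $\|S_k\|^2=E_k(1+O(\tau))$.

*Leg* $k\ge1$ consists of $m_k$ *cruise* steps with nominal step $\bar D_k$, followed by six *ramp* steps with nominal steps $\lambda^{-5}S_k,\dots,\lambda^{-1}S_k,S_k$. Its blocker is a plane $P_{k-2}$ with gradient $b_{k-2}$. By (14), the exactness plane of its last step has gradient $b_k$. We call this plane $P_k$.

iii) *The two main planes.* We prove by induction that leg $k$ starts in the following situation:

$(\ast)$ The depth of $P_{k-1}$ is within $E_k/\lambda$ of $E_k$, and $P_{k-2}$ is deeper by some $G_k\in[E_k/4,3E_k/4]$.

We also show that the *gap* $P_{k-2}-P_{k-1}$ is positive after every step of the leg, so that $P_{k-1}$ does not disturb (10).

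For $k=1$ use two start-ups. Let $\sigma$ be the parameter which produces $P_0=(E_1,b_0)$. Produce first $P_{-1}$ with depth $E_1/2+\tau\sigma$, and then $P_0$. As $b_{-1}^\top b_0=O_\lambda(h_1^2)$, the plane $P_{-1}$ lies $E_1(\frac12+o(1))$ below the model after both steps of the second start-up. This gives $(\ast)$.

Assume $(\ast)$, and write $\approx$ for equality up to $O(E_k/\lambda)$. During the cruise $p$ is constant, with $\|p\|=1+o(1)$. By (12) and (13),

$$p^\top\bar D_k=e_*/2,\qquad e_*=2(\chi-5\tau)h_k^2=\big((1-\beta)\chi+5\big)h_k^2.$$

Equations (8) and (10) therefore give

$$\xi_j=\frac{e_j-e_*}{2\|p\|^2},\qquad\delta_j=\chi h_k^2+O(\xi_j),\qquad e_{j+1}-e_*=\Big(\frac{1-\beta}2+o(1)\Big)(e_j-e_*).\tag{15}$$

The $\xi_j$ are positive and decreasing. The first is $\approx(E_k+G_k)/2$, and their sum is $\approx(E_k+G_k)/(1+\beta)$.

The gap starts at $-G_k$. By (13), a cruise step changes it by

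$$\xi_j(b_{k-2}-b_{k-1})^\top p-\tfrac{1-2\beta}{2(1+\beta)}\,h_kE_k,$$

where $(b_{k-2}-b_{k-1})^\top p=1+o(1)$. The gap is thus a concave sequence. After the first step it is $\approx(E_k-G_k)/2\ge E_k/8$. After the last cruise step it is

$$\approx\frac{E_k}2+\frac\beta{1+\beta}\Big(\frac{E_k}2-G_k\Big)\in\Big[\frac{3E_k}8,\frac{5E_k}8\Big].$$

Hence it is positive after every cruise step.

On the ramp, $p^\top D$ and $\xi$ are $O_\lambda(h_k^2)$, because

$$\nu(\varepsilon_{k-1},n_{k-2})^\top S_k=-\frac{1-\cos(\varepsilon_{k+1}-\varepsilon_{k-1})}{2\tau}.$$

The blocker enters the ramp with depth $O(h_k^2)$, and all nominal steps but the last have length at most $\|S_k\|/\lambda$. Hence $e=O(E_k/\lambda^2)$ at all six steps, and

$$b_{k-2}^\top d=e/2-\tau D^\top d=O(E_k/\lambda^2).$$

Since $n_{k-1}\perp n_k$, we also have $b_{k-1}^\top d=O(\tau E_k)$. So the ramp changes the gap by $O(E_k/\lambda^2)$. By (8), $P_k$ receives the depth $E_k(1+O(\lambda^{-2}))$. As $E_{k+1}=E_k(1+O(\tau))$, this proves $(\ast)$ for $k+1$ when $\lambda$ is large.

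We record that $\sum|\xi_j|=O_\lambda(h_k^2)$ over leg $k$.

iv) *The other planes.* By Lemma 4(b), the exactness planes of leg $k$ do not disturb that leg. At its end they are no higher than $P_k$.

Take one of them, other than $P_k$, with nominal step $D$. Its difference with $P_k$ has gradient

$$2\tau(S_k-D)=2\lambda^3h_k\big(U_k+O(1/\lambda)\big).$$

For $i=k+1,k+2$ we have $U_k^\top\bar D_i=-h_i/2$. So every cruise step of these two legs lowers the difference by at least $\lambda^3h_k^2/2$. The ramps change it by $O_\lambda(h_k^2)$, which is less than the decrease over the first cruise. The plane therefore stays below $P_k$ throughout legs $k+1$ and $k+2$.

It follows that the iterates are the same for every selection of planes which, during leg $k$, keeps $P_{k-2}$ and $P_{k-1}$ and keeps nothing born before leg $k-2$. Here $P_{-1}$ and $P_0$ count as the only planes of legs $-1$ and $0$.

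v) *Interpolation.* Let $X(s)$, $z(s)$ and $\varepsilon(s)$ be the piecewise linear interpolants of $V_k$, $z_k$ and $\varepsilon_k$. Give the iterate $x^j$ a parameter $s_j$, which starts at $1$, grows by $h_k$ at each cruise step of leg $k$, and is constant on ramps.

Let $j\ne l$ be indices after the start-ups, and put $r=\|x^l-x^j\|$. Let $H$ be the sum of $h_k$ over the legs containing a step between these two iterates. Then

$$H\le r.\tag{16}$$

This is clear if all the steps belong to one cruise. Otherwise there is a ramp step among them, and every leg except possibly the last contributes one. By (14), its last coordinate is at least $\lambda h_k/2$. The corrections $\xi p$ total only $O_\lambda(h_k^2)$ per leg. This proves (16).

By part iii),

$$f_l-f_j=\varepsilon(s_l)-\varepsilon(s_j)+O_\lambda(H^2),\qquad x^l-x^j=X(s_l)-X(s_j)+W+O_\lambda(H^2),$$

where $\pm W$ is the sum of the nominal ramp steps between the two iterates. We have $W=O_\lambda(H)$ and $\varepsilon(s_l)-\varepsilon(s_j)=O(H)$. The first component of $X(s)$ is $R_{\varepsilon(s)}(z(s),0)+O(h_k)$ on $[k,k+1]$. It follows that $\|z(s_l)-z(s_j)\|=O_\lambda(r)$.

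Let $n$ be the vector $n_k$ of the leg containing step $j$, and put $\nu=\nu(\varepsilon(s_j),n)$. Then $g_j=\nu+O_\lambda(H)$ and $n^\top z(s_j)=1$. For each leg $k$ counted in $H$,

$$|\nu^\top S_k|\le\frac{|\cos(\varepsilon(s_j)-\varepsilon_{k+1})-\cos(\varepsilon(s_j)-\varepsilon_{k-1})|}{2\tau}=O_\lambda(h_kH).$$

Hence $\nu^\top W=O_\lambda(H^2)$. For $s=k+t\in\{s_j,s_l\}$ with $0\le t\le1$, formula (12) gives

$$\nu^\top X(s)=\big(\varepsilon(s)-\varepsilon(s_j)\big)n^\top z(s)+t(1-t)(\varepsilon_{k+1}-\varepsilon_k)\,n^\top(z_{k+1}-z_k)+O(H^3).$$

The middle term vanishes unless $[z_k,z_{k+1}]$ is perpendicular to the side with normal $n$. In that case $t(1-t)\le\|z(s)-z(s_j)\|$. So this term is $O_\lambda(r^2)$. Since $n^\top z(s)=1+O_\lambda(r)$, we obtain

$$g_j^\top(x^l-x^j)=\varepsilon(s_l)-\varepsilon(s_j)+O_\lambda(r^2),$$

which proves (9).

By (16), each of these iterates has positive distance from the others. The start-up points are distinct, and differ from the first point of leg 1 by $O_\lambda(h_1^2)$ in the last five coordinates. All later points differ from it there by at least $h_1/2$. The data are bounded because $\sum h_k<\infty$. Thus Lemma 3 applies.

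vi) *Accumulation points.* The differences $x^j-X(s_j)$ converge. The accumulation set is therefore a translate of the octagon with vertices $((z_k,0),a_k,0)$. At a point which corresponds to $z$ on the square, the limiting gradients are vectors $\nu(0,n_k)$ with $n_k^\top z=1$. Their convex hull does not contain $0$.

vii) *Choice of $m_k$.* Let $j_k$ be the index of the last step of leg $k$, and $j_0$ that of the start-ups. We take $j_0$ large.

For a general age limit, put $m_k=\lfloor\tau N_{j_{k-1}}/3\rfloor$. From $N_{j+1}\le N_j+1$ we get $m_k\le m_{k+1}\le(1+\tau)m_k$, and $N_j\le9m_k/\tau$ on leg $k$. This leg contributes at least $\tau^2/(81m_k)$ to $\sum N_j^{-2}$, so (11) holds. During leg $k$ we keep all planes born in legs $k-2$, $k-1$ and $k$. Their ages are at most $3(m_k+6)\le N_j$.

Now let $N_j=\lfloor\varphi(j)\rfloor$, and write $\ell_k=m_k+6=j_k-j_{k-1}$. Take $\ell_1=\ell_2=\lfloor N_{j_0}/2\rfloor$. For $k\ge3$ let $j_k$ be the last index with $j-N_j\le j_{k-2}$. From leg 4 on, the planes of the last $N_j$ loops then form a selection allowed by part iv). It remains to verify (11).

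For $k\ge3$ we have $\ell_k+\ell_{k-1}=N_{j_k}$. Let $\sigma_k$ be the slope of the chord of $\varphi$ over $[j_k,j_{k+1}]$. Then $\ell_{k+1}-\ell_{k-1}=\sigma_k\ell_{k+1}+O(1)$. With $r_k=\log(\ell_{k+1}/\ell_k)$, this reads

$$r_k+r_{k-1}=-\log(1-\sigma_k)+O(1/\ell_{k-1}).$$

The $\sigma_k$ are nonincreasing, so an alternating sum gives

$$|r_k|\le|r_2|-\log(1-\sigma_3)+O\Big(\sum_{2\le i<k}1/\ell_i\Big).$$

The first two terms tend to $0$ as $j_0\to\infty$, because the slopes of $\varphi$ do. As long as $|r_{i-1}|\le\log2$, with $i\ge3$, we have $\ell_i\ge N_{j_i}/3$ and hence

$$\frac1{\ell_i}\le9\sum_{j_{i-1}<j\le j_i}N_j^{-2}.$$

By induction, $\sup_k|r_k|$ and $\sum_k1/\ell_k$ are arbitrarily small for large $j_0$. This proves (11). □

## 5 Application to $H_\infty$-control

If a plane may be kept forever, failure already occurs for smooth functions of one variable.

### 5.1 A single stale plane

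**Lemma 5** *Let $f$ be convex and $C^1$ on $I=[x_0,x_0+\ell]$, with $-A\le f'\le-a<0$ and $a\ge\gamma A$. Suppose the model at $x_0$ consists of the exactness plane and a plane $(e,G)$, where*

$$0<2e\le G\ell,\qquad2\kappa\ell\le G,\qquad\tau\ell\le a.$$

*If this plane is never discarded, the serious iterates converge to a point of $I$, whichever other planes are recycled.*

*Proof* We show by induction that the current iterate $x\ge x_0$ and the current depth $e$ of the stale plane satisfy $x+2e/G\le x_0+\ell$.

Put $v=-f'(x)$. The stale plane meets the exactness plane at $x+d$, where $d=e/(v+G)\le\ell/2$. Older exactness planes have slopes at most $-v$, so they are inactive there. Since $\tau d\le v$, this point solves the tangent program. Its quotient is at least $a/A\ge\gamma$, so it is accepted, and $\tau$ does not increase. By (2),

$$0<e^+\le e-Gd+\kappa d^2\le e-Gd/2.$$

This preserves the induction hypothesis. The iterates increase within $I$, hence converge. □

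*Proof of necessity in Theorem 1(c)* Suppose $j-N_j\le j_0$ for all $j$, where $j_0\ge1$. Fix $\tau\le T$ and $\rho\in(\gamma,\Gamma)$. Choose a smooth coercive $f$ on $\mathbb R$ such that:

- $f=-\rho x^j$ and $f'=-1$ at the points $x^j=(j-j_0)/\tau$, for $1\le j\le j_0$;
- $f(x)=-x$ on $[0,1/(2\tau)]$;
- $f(1/\tau)=G/\tau$ and $f'(1/\tau)=G$.

Without recycling, the run from $x^1$ reaches $x^{j_0}=0$ with $\tau$ unchanged. The trial point $1/\tau$ is rejected and yields the plane $(\kappa/\tau^2,G)$, while $\tau$ is at most doubled. The age limit allows this plane to be kept forever. For large $G$, Lemma 5 applies with $a=A=1$ and $\ell=1/(2\tau)$. At the limit, $f'=-1$. □

### 5.2 A first-order plant

Connect the plant $1/(s+1)$ in negative feedback with a static gain $x$. The loop is stable for $x>-1$. The squared $H_\infty$-norm of its complementary sensitivity is

$$f(x)=\Big\|\frac{x}{s+1+x}\Big\|_\infty^2=\frac{x^2}{(1+x)^2}.$$

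The value is the same on any frequency band containing $0$. The only critical point is the global minimum $x=0$.

**Proposition 1** *Let $\gamma\le0.4$, $\kappa\le10^{-4}$ and $Q_j=0$. Start with $\tau=1/3$ and recycle all planes. For every initial gain $x^1\in[-1/4,-1/5]$, the iterates converge to some $x^*\le-3/20$ with $|f'(x^*)|>0.48$.*

*Proof* We have $f'(x)=2x/(1+x)^3$. The function $f$ is convex for $x<1/2$ and concave for $x>1/2$.

Since $25/32\le|f'(x^1)|\le32/27$, the first trial point $y$ satisfies $2<y<4$ and $y-x^1<4$. It is rejected, because $f(y)>4/9$ and $f(x^1)\le1/9$. The slope there is $G>f'(4)=8/125$.

By concavity, the value at $x^1$ of the tangent at $y$ is at least $f(2)+f'(2)(x^1-2)\ge1/9\ge f(x^1)$. The cutting plane therefore has depth $e=\kappa(y-x^1)^2<0.0016$, and now $\tau\le2/3$. Lemma 5 applies with $\ell=1/20$, $A=32/27$ and $a=|f'(-3/20)|>0.48$. □

*Remark 1* All trial gains are stabilizing, and the serious steps tend to $0$. The step-length stopping test in [1, (37)] therefore reports success at a non-critical gain.

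*Remark 2* Sections 3 and 5 use only the bounds

$$\max\{e-g^\top d_j-\Delta_j,\ \kappa\|d_j\|^2\}\le e^+\le[e-g^\top d_j]_++\kappa\|d_j\|^2.$$

They also cover the variant in which a recycled plane is lowered just enough to have depth at least $\kappa\|d_j\|^2$.

## 6 Conclusion

For bounded runs, the convergence theorem of [1] extends to recycled planes exactly when the age limit is bounded. Its weaker form, with one critical accumulation point, extends exactly to the age limits with $\sum N_j^{-2}=\infty$. This includes $N_j\asymp\sqrt{j\log j}$ and excludes $N_j\asymp\sqrt j\,\log j$. In practice it is enough to record birth dates, including those inherited by aggregate planes, and to impose a fixed limit.

The functions in Sect. 4 have the lower $C^2$ regularity of squared $H_\infty$-norms, but they are obtained by interpolation. We have not determined whether the first two thresholds remain sharp for semialgebraic data.
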